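\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Lie}{\mathcal{L}}
\newcommand{\dd}{\mathrm{d}}

\begin{document}

\title{On when dynamic extension is unnecessary\\ for control contraction metrics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether adding integrators can give a control contraction metric (CCM) to a system that has none. Consider a smooth control-affine system with $n$ states and $m<n$ inputs, whose input brackets satisfy a constant-rank condition. Suppose that some extension of it by integrators and invertible static feedback has a uniformly bounded CCM. We prove that this guarantees a CCM for the system itself exactly when $m\le3$ or $n=m+1$, and a uniformly bounded one exactly when $m\le2$ or $n=m+1$. With four inputs, one integrator can give a uniformly bounded CCM to a system that has no CCM even near the origin. Examples show that neither the rank condition nor the bound on the extended metric can be dropped. One of them is globally linearizable by dynamic extension, yet has no CCM. The positive results concern the feedback-invariant CCM condition, which does not require the input fields to be Killing.
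\end{abstract}

\section{Introduction}

Contraction analysis proves convergence of trajectories by exhibiting a metric in which the linearized dynamics shrinks \cite{LS}. Control contraction metrics (CCMs) turn this idea into a convex condition for the design of tracking controllers \cite{MS,MC}. When no metric is found, it is tempting to place integrators in front of some inputs and search again, since the metric may then depend on those inputs. For feedback linearization this device, called dynamic extension, strictly enlarges the class of systems that can be treated \cite[Section 5.4]{ISI}.

Manchester and Slotine showed that the CCM condition is invariant under static feedback, and that it holds for feedback linearizable systems \cite[Theorem 2, Corollary 1]{MS}. The closest work to ours is that of Yi, Wang and Manchester \cite{YWM}, who argue that dynamic extension brings nothing new. Their Proposition 2 recovers a CCM of the plant from one of an augmented system, in which the integrators have inputs of their own and do not drive the plant. Their Remarks 4 and 5 assert, without proof, that the invariance persists for more general extensions, and that achieving relative degree by dynamic extension implies the existence of a CCM. Backstepping for incremental stability \cite{ZT} goes in the opposite direction, from a subsystem to its extension. To our knowledge, it has not been determined whether integrators that do drive the plant can create a CCM.

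It turns out that they can, and that this depends on the number of inputs. Our contributions are as follows.
\begin{itemize}
\item[1)] Suppose that the input brackets satisfy a constant-rank condition, and that an extension of any order has a uniformly bounded CCM. If $m\le3$ or $n=m+1$, we construct a CCM of the plant with an arbitrarily small loss of rate. It is uniformly bounded if $m\le2$ or $n=m+1$.
\item[2)] Both statements fail for every other pair $(n,m)$ with $m<n$, and a single integrator is enough to break them.
\item[3)] A three-input system can be globally linearizable by dynamic extension and still have no CCM near the origin. Hence the assertion on relative degree in \cite[Remark 5]{YWM} does not hold in general.
\end{itemize}

The threshold has an algebraic source. A metric of the extension supplies a correction to the plant metric for each covector separately, and a CCM needs these corrections to be linear in the covector. They can be made linear when the input brackets form a skew matrix of size at most three. Our four-input example perturbs the complex contact distribution, the flat model of the elliptic distributions of \v{C}ap and Eastwood \cite{CE}.

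Section \ref{sec:pre} sets up the problem. Section \ref{sec:main} proves the positive results, and Section \ref{sec:sharp} shows that they are sharp. Section \ref{sec:ex} tests the hypotheses on two examples, and Section \ref{sec:end} concludes.

\textbf{Notations.} Mappings are smooth unless stated otherwise. We write $\partial_X$ for the derivative along a vector field $X$, and $[X,X']=\partial_XX'-\partial_{X'}X$. For a symmetric matrix function $W$,
\[
\Lie_XW=\partial_XW-\frac{\partial X}{\partial x}W-W\frac{\partial X}{\partial x}^{\!\top}
\]
is its Lie derivative as a bilinear form on covectors. The norm $\|\cdot\|$ is the operator norm, and $\C$ is identified with $\R^2$.

\section{Preliminary}\label{sec:pre}

The plant is
\begin{equation}\label{plant}
\dot x=f(x)+B(x)u,\qquad x\in\R^n,\quad u\in\R^m,\quad 1\le m<n,
\end{equation}
where $B=[b_1\ \cdots\ b_m]$ has full column rank. Let $D$ be the distribution spanned by the $b_i$, and put $V_x=\ker B(x)^\top$ and $k=n-m$.

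\begin{definition}\rm
A positive definite matrix function $W$ is a (dual) \emph{CCM} with rate $\lambda>0$ if
\begin{equation}\label{ccm}
p^\top\big(\Lie_{f+Bu}W-2\lambda W\big)p\ge0
\end{equation}
for all $x$, all constant $u\in\R^m$ and all $p\in V_x$. It is \emph{uniformly bounded} if $a_1I\le W\le a_2I$ for some $a_1,a_2>0$, and \emph{strong} if $\Lie_{b_i}W=0$ for all $i$.
\end{definition}

Up to an arbitrarily small change of rate, \eqref{ccm} is condition (9) of \cite{MS}, with metric $M=W^{-1}$. It is invariant under changes of coordinates and invertible static feedback. Since \eqref{ccm} is affine in $u$, it implies
\begin{equation}\label{input}
p^\top(\Lie_{b_i}W)p'=0\qquad\text{for all }p,p'\in V_x,\quad i=1,\dots,m.
\end{equation}
Being strong depends on the choice of the basis $b_i$. A uniformly bounded strong CCM is condition C1 of \cite{YWM} in the exponential case, and it guarantees exponential tracking of all feasible trajectories \cite{MS,MC}.

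\begin{definition}\rm\label{def:ext}
A \emph{dynamic extension} of \eqref{plant} is the result of finitely many of the following steps, each applied to the current system with state $\chi$ and input $v$.
\begin{itemize}
\item[E1)] Substitute $v=\alpha(\chi)+\beta(\chi)\tilde v$, with $\beta$ invertible everywhere.
\item[E2)] Turn one component of $v$ into a state, whose derivative is a new input.
\item[E3)] Append a scalar state whose derivative is a new input, keeping all old inputs.
\end{itemize}
\end{definition}

Steps E1 and E2 are those of the dynamic extension algorithm \cite{ISI}, and E3 is the step treated in \cite[Proposition 2]{YWM}.

For $p\in V_x$ define a vector $\phi(p)\in\R^m$ and a skew $m\times m$ matrix $\Omega(p)$, both linear in $p$, by
\[
\phi(p)_j=2p^\top[f,b_j](x),\qquad \Omega(p)_{ij}=2p^\top[b_i,b_j](x).
\]
Let $d(x)=\dim(D+[D,D])_x-m$, which is the rank of the linear map $p\mapsto\Omega(p)$. Let $\rho(x)=\max_{p\in V_x}\operatorname{rank}\Omega(p)$.

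\begin{definition}\rm
The plant is \emph{regular} if $d$ and $\rho$ are constant.
\end{definition}

Both functions are locally constant on an open dense set. If $m\le3$, then $d$ determines $\rho$. Note that $d\le\min\{k,\,m(m-1)/2\}$, so $d\le1$ whenever $m\le2$ or $n=m+1$.

\begin{assumption}\rm\label{ass}
Some dynamic extension of \eqref{plant} has a CCM $\bar W$ with rate $\lambda$ and $a_1I\le\bar W\le a_2I$, where $a_1,a_2>0$.
\end{assumption}

\noindent\textbf{Problem Formulation.} Find all pairs $(n,m)$ for which every regular plant satisfying Assumption \ref{ass} has a CCM, and all pairs for which it has a uniformly bounded one.

\begin{remark}
The reverse implication fails for a simple reason. The plant $\dot x_1=u_1$, $\dot x_2=u_2$, $\dot x_3=u_3+x_1x_3u_2$, $\dot x_4=-x_4$ has the CCM $W=I$. After $u_3$ is turned into a state, \eqref{input} requires $\partial_1W_{33}=0$ and $\partial_2W_{33}=2x_1W_{33}$ on $\{x_3=0\}$. Cross-differentiation gives $W_{33}=0$, so this extension has no CCM.
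\end{remark}

\section{Main Results}\label{sec:main}

In this section we normalize $B^\top B=I$ by a change of inputs. This affects neither the hypotheses nor the conclusions.

\subsection{What Survives a Dynamic Extension}

We first record how \eqref{ccm} reacts to a change of $W$ that is invisible on $V_x$. Let $\Delta(x)$ be symmetric, with $p^\top\Delta(x)p=0$ for all $x$ and $p\in V_x$. Then $\Delta=BY+Y^\top B^\top$ with $Y=B^\top\Delta(I-\frac12BB^\top)$, and $Yp=B^\top\Delta p$ on $V_x$. In $p^\top(\Lie_X\Delta)p$ the derivatives of $Y$ are multiplied by $p^\top B=0$, and what remains is $2\sum_jp^\top[X,b_j]\,(Yp)_j$. Thus
\begin{equation}\label{identity}
p^\top(\Lie_{f+Bu}\Delta)p=\big(\phi(p)+\Omega(p)^\top u\big)^\top B^\top\Delta p,\qquad p\in V_x.
\end{equation}

Let $\xi=(\xi_1,\dots,\xi_N)$ be the states added by the extension, in order of creation. Let $S(x,\xi)$ be the $(x,x)$-block of $\bar W$, and put $W_0(x)=S(x,0)$. Then $a_1I\le W_0\le a_2I$. The following holds for every $n$ and $m$, without regularity.

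\begin{proposition}\label{p:survive}\rm
Under Assumption \ref{ass}, for all $x$, $u$ and $p\in V_x$,
\begin{equation}\label{relaxed}
p^\top\big(\Lie_{f+Bu}W_0-2\lambda W_0\big)p\ \ge\ -a_2|p|\,\big|\phi(p)+\Omega(p)^\top u\big|.
\end{equation}
\end{proposition}

\begin{proof}
The extension has the form $\dot x=f(x)+B(x)U(x,\xi,v)$, $\dot\xi=F(x,\xi,v)$. For $p\in V_x$, the covector $(p,0)$ annihilates its input fields. Apply \eqref{ccm} to this covector. All derivatives of $U$ are multiplied by $p^\top B=0$, so we obtain
\begin{equation}\label{top}
p^\top\Big(\sum_{i=1}^N\dot\xi_i\frac{\partial S}{\partial\xi_i}+\Lie_{f+Bu}S-2\lambda S\Big)p\ge0 .
\end{equation}
Here $u=U(x,\xi,v)$, and $\Lie$ acts in $x$ with $\xi$ and $u$ frozen.

Put $S_j=S(x,\xi_1,\dots,\xi_j,0,\dots,0)$. We show, by downward induction on $j$, that $p^\top Sp=p^\top S_jp$ for all $x$, $\xi$ and $p\in V_x$. This is trivial for $j=N$. Suppose that it holds for $j$. Since $\|S-S_j\|\le a_2$, identity \eqref{identity} with $\Delta=S-S_j$ turns \eqref{top} into
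\begin{equation}\label{level}
p^\top\Big(\sum_{i=1}^j\dot\xi_i\frac{\partial S_j}{\partial\xi_i}+\Lie_{f+Bu}S_j-2\lambda S_j\Big)p\ \ge\ -a_2|p|\,\big|\phi(p)+\Omega(p)^\top u\big|.
\end{equation}
Let $\Sigma_j$ be the system just after $\xi_j$ is created, and let $\Sigma_0$ be the plant. The quantities $u,\dot\xi_1,\dots,\dot\xi_j$ are functions of the state and input of $\Sigma_j$. By the form of E1--E3, every value of that input is produced by some $\xi_{j+1},\dots,\xi_N$ and $v$. Hence \eqref{level} holds for all states and inputs of $\Sigma_j$.

If $j\ge1$, then $\dot\xi_j$ is one of these inputs, and $u,\dot\xi_1,\dots,\dot\xi_{j-1}$ do not depend on it. Letting $\dot\xi_j\to\pm\infty$ gives $p^\top(\partial S_j/\partial\xi_j)p=0$, which completes the induction step. For $j=0$, inequality \eqref{level} is \eqref{relaxed}.
\end{proof}

\subsection{Linear Selection}

It remains to remove the right-hand side of \eqref{relaxed}. Fix $x$ and $\lambda'\in(0,\lambda)$, and define quadratic forms on $V=V_x$ by
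\[
q_0(p)=p^\top(\Lie_fW_0-2\lambda'W_0)p,\qquad q_i(p)=p^\top(\Lie_{b_i}W_0)p,\qquad q=(q_1,\dots,q_m)^\top .
\]
With $\varepsilon=2(\lambda-\lambda')a_1$, inequality \eqref{relaxed} gives
\[
\inf_{u\in\R^m}\ \max_{|\eta|\le a_2|p|}\ \Big[q_0(p)+\phi(p)^\top\eta+u^\top\big(q(p)+\Omega(p)\eta\big)\Big]\ \ge\ \varepsilon|p|^2 .
\]
The bracket is affine in each of $u$ and $\eta$, and $\eta$ ranges over a compact convex set. By the minimax theorem \cite{SION}, the two operations can be exchanged. So for each $p\in V$ there is $\eta(p)\in\R^m$ with
\begin{equation}\label{pointwise}
|\eta(p)|\le a_2|p|,\qquad q(p)+\Omega(p)\eta(p)=0,\qquad q_0(p)+\phi(p)^\top\eta(p)\ge\varepsilon|p|^2 .
\end{equation}

We now replace $\eta$ by a linear map. We use Finsler's theorem \cite{FIN}: if $a$ and $c$ are real quadratic forms, and $a(p)>0$ whenever $p\ne0$ and $c(p)=0$, then $a+tc$ is positive definite for some $t\in\R$.

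\begin{proposition}\label{p:select}\rm
Suppose that \eqref{pointwise} holds, and that $d(x)\le1$ or $m=3$. Then there is a linear map $Y:V\to\R^m$ such that
\begin{equation}\label{linear}
q(p)+\Omega(p)Yp=0,\qquad q_0(p)+\phi(p)^\top Yp>0\qquad\text{for all }p\in V\setminus\{0\}.
\end{equation}
If $d(x)\le1$, one can take $\|Y\|\le a_2(1+\sqrt k)$.
\end{proposition}

\begin{proof}
\emph{The case $d\le1$.} Write $\Omega(p)=e(p)\Omega_0$, with $e$ a non-zero linear form and $\Omega_0$ a fixed skew matrix. By \eqref{pointwise}, $q$ vanishes on $\ker e$. So $q(p)=e(p)Rp$ for a linear map $R$. Let $\Pi$ be the orthogonal projection onto $\ker\Omega_0$, and put $Y'=-\Omega_0^+R$, where $\Omega_0^+$ is the pseudoinverse. If $e(p)\ne0$, then $Rp+\Omega_0\eta(p)=0$, and hence $(I-\Pi)\eta(p)=Y'p$. Such $p$ are dense. Therefore $\|Y'\|\le a_2$ and, for all $p$,
\begin{equation}\label{dense}
q(p)+\Omega(p)Y'p=0,\qquad q_0(p)+\phi(p)^\top Y'p+a_2|p|\,|\Pi\phi(p)|\ge\varepsilon|p|^2 .
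\end{equation}

Let $\mathcal Y$ be the set of linear maps $Y'':V\to\ker\Omega_0$ with Frobenius norm at most $a_2\sqrt k$. Let $Q(Y'')$ be the symmetric matrix of the form $q_0(p)+\phi(p)^\top(Y'+Y'')p$. Take any $\Lambda\ge0$ on $V$ with trace one, and an orthonormal eigenbasis $p_1,\dots,p_k$ of $\Lambda$. Define $Y''p_i$ to be the vector of length $a_2$ in the direction of $\Pi\phi(p_i)$, or zero if $\Pi\phi(p_i)=0$. Then $Y''\in\mathcal Y$, and $\operatorname{tr}(\Lambda Q(Y''))\ge\varepsilon$ by \eqref{dense}. By the minimax theorem, a single $Y''\in\mathcal Y$ achieves this for all $\Lambda$, that is, $Q(Y'')\ge\varepsilon I$. Take $Y=Y'+Y''$.

\emph{The case $m=3$, $d\ge2$.} Write $\Omega(p)\eta=\omega(p)\times\eta$, where $\omega:V\to\R^3$ is linear of rank $d$. After a cyclic renumbering, the forms $\omega_1$ and $\omega_2$ are independent. From $q=-\omega\times\eta$ we see that $\omega^\top q=0$, and that $q_3$ vanishes on $\{\omega_1=\omega_2=0\}$. Hence $q_3=\omega_2\ell_1-\omega_1\ell_2$ for some linear forms $\ell_1,\ell_2$. The vector $\tilde q=q+\omega\times(\ell_1,\ell_2,0)^\top$ satisfies $\tilde q_3=0$ and $\omega_1\tilde q_1+\omega_2\tilde q_2=0$. Thus $\tilde q_1=-\omega_2\ell_3$ and $\tilde q_2=\omega_1\ell_3$ for a linear form $\ell_3$. The linear map $Y_0=(\ell_1,\ell_2,\ell_3)^\top$ therefore solves $q+\omega\times Y_0p=0$.

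Consider the quadratic forms $a(p)=q_0(p)+\phi(p)^\top Y_0p$ and $c(p)=\phi(p)^\top\omega(p)$. If $\omega(p)\ne0$, then $\eta(p)-Y_0p=t(p)\omega(p)$ for a scalar $t(p)$, and
\begin{equation}\label{scalar}
a(p)+t(p)c(p)\ge\varepsilon|p|^2,\qquad |t(p)|\,|\omega(p)|\le(a_2+\|Y_0\|)|p| .
\end{equation}
So $a(p)\ge\varepsilon|p|^2$ if $c(p)=0$ and $\omega(p)\neq0$.

Now let $\omega(p)=0$. As $\omega$ has rank at least two, there is $p'$ with $\omega(p')\ne0$ and $\phi(p)^\top\omega(p')=0$. Along $p+\tau p'$ we have $c=\tau^2c(p')$ and, by \eqref{scalar}, $t=O(1/|\tau|)$. Letting $\tau\to0$ in \eqref{scalar} gives $a(p)\ge\varepsilon|p|^2$ again.

By Finsler's theorem, $a+t_0c$ is positive definite for some constant $t_0$. Take $Y=Y_0+t_0\omega$.
\end{proof}

\subsection{When Dynamic Extension is Unnecessary}

\begin{proposition}\label{p:main}\rm
Let the plant be regular and satisfy Assumption \ref{ass}, and let $0<\lambda'<\lambda$.
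\begin{itemize}
\item[1)] If $d\le1$, in particular if $m\le2$ or $n=m+1$, then the plant has a uniformly bounded CCM with rate $\lambda'$. Its bounds depend only on $a_1$, $a_2$ and $k$.
\item[2)] If $m=3$, then the plant has a CCM with rate $\lambda'$.
\end{itemize}
\end{proposition}

\begin{proof}
By Propositions \ref{p:survive} and \ref{p:select}, \eqref{linear} has a solution at every $x$. We first choose one that is smooth in $x$. The equality in \eqref{linear} is a linear system for $Y$ with smooth coefficients, and its homogeneous part is $\Omega(p)Yp\equiv0$.

If $d\le1$, the homogeneous solutions are the maps into $\ker\Omega_0$, which form a space of dimension $k(m-\rho)$. If $m=3$ and $d\ge2$, the identity $\omega(p)\times Yp\equiv0$ and the independence of $\omega_1,\omega_2$ force $Y\in\R\omega$, so the dimension is one. By regularity the system has constant rank in both cases. Hence every solution at a point extends to a smooth local solution.

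The inequality in \eqref{linear} is an open and convex condition on $Y$, and so is the bound $\|Y\|<a_2(1+\sqrt k)+1$. A partition of unity therefore gives a smooth global solution of \eqref{linear}, which obeys this bound if $d\le1$.

Extend $Y$ by zero on $D$, and define
\[
W=(I+BYW_0^{-1})\,W_0\,(I+BYW_0^{-1})^\top+BB^\top .
\]
For every $p\in\R^n$,
\[
p^\top Wp=\big|W_0^{1/2}(p+W_0^{-1}Y^\top B^\top p)\big|^2+|B^\top p|^2 .
\]
So $W$ is positive definite. If $Y$ is bounded, then $W$ is uniformly bounded, with bounds depending only on $a_1$, $a_2$ and $\sup\|Y\|$.

The difference $\Delta=W-W_0$ satisfies $p^\top\Delta p=0$ and $B^\top\Delta p=Yp$ for $p\in V_x$. By \eqref{identity} and \eqref{linear},
\[
p^\top(\Lie_{f+Bu}W-2\lambda'W)p=q_0(p)+\phi(p)^\top Yp+u^\top\big(q(p)+\Omega(p)Yp\big)\ge0 . \qedhere
\]
\end{proof}

\begin{remark}
The number of integrators plays no role in these estimates. Also, regularity is used only to make $Y$ smooth. Without it, a plant with $m\le3$ or $n=m+1$ that satisfies Assumption \ref{ass} still has a CCM on an open dense set.
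\end{remark}

\section{Sharpness}\label{sec:sharp}

The following test produces the metrics of the extended systems. Consider
\[
\dot x_a=h(x_a,x_b,v_a),\qquad \dot x_b=v_b,
\]
with $h$ affine in $v_a$. Suppose that a bounded matrix function $L(x_a,x_b)$ satisfies
\begin{equation}\label{test}
\delta x_a^\top\Big(\frac{\partial h}{\partial x_a}+\frac{\partial h}{\partial x_b}L\Big)\delta x_a\le-\frac12|\delta x_a|^2
\end{equation}
for all $x_a,x_b,v_a,\delta x_a$. Then
\[
\bar W=\begin{bmatrix}I&L^\top\\L&I+LL^\top\end{bmatrix}
\]
is a uniformly bounded CCM with rate $1/2$. Indeed, a covector annihilating the input fields has the form $(p_a,0)$, and on it \eqref{ccm} reduces to \eqref{test} with $\delta x_a=p_a$. If there is no input $v_a$ and $L=0$, then $\bar W$ and the input matrix are constant, so $\bar W$ is strong.

\subsection{Four Inputs}

\begin{proposition}\label{p:four}\rm
For every $m\ge4$ and $n\ge m+2$ there is a regular plant with the following properties.
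\begin{itemize}
\item[1)] It has no CCM, even of class $C^1$, on any neighbourhood of the origin.
\item[2)] With one integrator it has a uniformly bounded CCM.
\item[3)] With two integrators and a static feedback it has a uniformly bounded strong CCM.
\end{itemize}
\end{proposition}

\begin{proof}
We start with $(n,m)=(6,4)$. The states are $s,y,z\in\C$, and the inputs are $w=w_1+iw_2$ and $v\in\C$. The plant is
\begin{equation}\label{four}
\dot s=-s+w,\qquad \dot y=-y+zw+2w_1\,g(y,z),\qquad \dot z=v .
\end{equation}
Here $g:\C^2\to\C$ is smooth, equals $\bar y\bar z^2$ near the origin, and satisfies
\begin{equation}\label{small}
|g|\le\tfrac1{10},\qquad\|\partial g/\partial y\|\le\tfrac1{10},\qquad\|\partial g/\partial z\|\le\tfrac1{10},
\end{equation}
where the derivatives are real Jacobians. Such a $g$ is obtained by cutting off $\bar y\bar z^2$ in a small ball.

The two fields of the input $v$ commute. Their brackets with the fields of $w$ point in the $y$-plane, and are given by the bilinear map $(w,\delta z)\mapsto w\,\delta z+2w_1(\partial g/\partial z)\delta z$. By \eqref{small}, this map is invertible in $\delta z$ for each $w\ne0$. So $\Omega(p)$ is invertible for every $p\ne0$. The plant is therefore regular, with $d=2$ and $\rho=4$.

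\emph{Proof of 1).} Suppose that $W$ is a $C^1$ CCM near the origin, and extend it complex-bilinearly to complex covectors. In Wirtinger notation, the vector fields
\[
Z=\partial_{\bar z},\qquad T=\partial_{\bar s}+(\bar z+\bar g)\,\partial_{\bar y}+g\,\partial_y
\]
are the coefficients of $\bar v$ and $\bar w$ in \eqref{four}. They are constant complex combinations of the input fields. The form
\[
\theta=\dd y-z\,\dd s-g\,(\dd s+\dd\bar s)
\]
annihilates all input fields. Put $H=W(\theta,\theta)$. By \eqref{input}, $XH=2W(\Lie_X\theta,\theta)$ for $X=Z$ and $X=T$. Cartan's formula gives
\[
\Lie_Z\theta=-(Zg)(\dd s+\dd\bar s),\qquad \Lie_T\theta=\dd g-(Tg)(\dd s+\dd\bar s).
\]
Near the origin, $Zg=2\bar y\bar z$, $Tg=\bar z^2(\bar z+\bar g)$ and $\dd g=\bar z^2\dd\bar y+2\bar y\bar z\,\dd\bar z$.

Evaluate these expressions at $(\epsilon s,\epsilon^2y,\epsilon z)$, with $(s,y,z)$ bounded and $\epsilon\to0$. Writing $T_0=\partial_{\bar s}+\bar z\partial_{\bar y}$, we get
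\[
ZH=O(\epsilon^3),\qquad TH=2\gamma\epsilon^2\bar z^2+o(\epsilon^2),\qquad (T-T_0)H=O(\epsilon^4).
\]
Here $\gamma=W(0)(\dd\bar y,\dd y)$ is the trace of the $y$-block of $W(0)$, so $\gamma>0$. The functions $H_\epsilon(s,y,z)=\epsilon^{-3}H(\epsilon s,\epsilon^2y,\epsilon z)$ thus satisfy
\[
ZH_\epsilon\to0,\qquad T_0H_\epsilon\to2\gamma\bar z^2
\]
locally uniformly. Since $[Z,T_0]=\partial_{\bar y}$ commutes with $Z$, we have
\[
Z^2(T_0H_\epsilon)=(2ZT_0-T_0Z)(ZH_\epsilon)
\]
in the sense of distributions. In the limit this reads $4\gamma=0$, a contradiction.

\emph{Proof of 2).} Turn $w_1$ into a state. Apply the test with $x_a=(s,y)$, $x_b=(z,w_1)$ and $v_a=w_2$. Let $L$ be given by
\[
\delta w_1=0,\qquad \delta z=-c\,\delta y,\qquad c=w_1/\sqrt{1+w_1^2}.
\]
Then $\delta\dot s=-\delta s$ and $\delta\dot y=-(1+cw)\delta y+2w_1\delta g$, with $|\delta g|\le|\delta y|/5$. The input $w_2$ only rotates $\delta y$. Since $cw_1\ge\max\{0,|w_1|-1\}$,
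\[
\operatorname{Re}\big(\overline{\delta y}\,\delta\dot y\big)\le\big(-1-cw_1+\tfrac25|w_1|\big)|\delta y|^2\le-\tfrac35|\delta y|^2 .
\]
This is \eqref{test}.

\emph{Proof of 3).} Turn $w_1$ and $w_2$ into states, and put
\[
\hat z=z+\mu(w)g(y,z),\qquad \mu(w)=\frac{2w_1\bar w}{1+|w|^2}.
\]
We have $|\mu|\le2$, and $\mu$ has bounded derivatives. By \eqref{small}, $\|\partial\hat z/\partial z-I\|\le1/5$. So replacing $z$ by $\hat z$ is a global change of coordinates whose Jacobian and inverse Jacobian are bounded. A step E1 makes $\dot{\hat z}$ and $\dot w$ the inputs, and
\[
\dot y=-y+\hat zw+\frac{2w_1}{1+|w|^2}\,g .
\]
With $\hat z$ and $w$ fixed, $|\delta g|\le\frac1{10}(|\delta y|+2|\delta g|)$, that is, $|\delta g|\le|\delta y|/8$. The coefficient of $g$ has modulus at most one. Hence \eqref{test} holds with $x_a=(s,y)$, $x_b=(\hat z,w)$ and $L=0$. The resulting metric is strong, and it is uniformly bounded in the original coordinates as well.

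\emph{Other dimensions.} Append $m-4$ decoupled states whose derivatives are new inputs, and $n-m-2$ states obeying $\dot r_i=-r_i$. The plant remains regular. The proof of 1) applies on the subspace where the new states vanish. In 2) and 3), add the first group of states to $x_b$ and the second to $x_a$.
\end{proof}

\begin{remark}
In \eqref{four} the equality in \eqref{pointwise} forces $\eta(p)=-\Omega(p)^{-1}q(p)$. This function is rational and homogeneous of degree one, but it need not be linear. A model is $p\mapsto\bar p^2/p$ on $\C$. With three inputs $\Omega(p)$ is never invertible, and Proposition \ref{p:select} rules out this behaviour.
\end{remark}

\subsection{Three Inputs and Uniform Bounds}

\begin{proposition}\label{p:three}\rm
For $m=3$ and every $n\ge5$ there is a regular plant with no uniformly bounded CCM which, with one integrator and a static feedback, has a uniformly bounded strong CCM.
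\end{proposition}

\begin{proof}
It suffices to treat $n=5$, since appending states $\dot r_i=-r_i$ changes nothing below.

\emph{The plant.} For $j=1,2,\dots$ let $E_j=\operatorname{diag}(1,1/j)$, acting on $\C=\R^2$. We need points $z_j$, at mutual distance greater than $4$, and a local diffeomorphism $G:\C\to\C$ with
\[
G(z)=E_j(z-z_j)\qquad\text{for }|z-z_j|\le1 .
\]
To construct it, take $R$ large and $z_j=2\pi iRj$. On each disc $|z-z_j|\le3$, the local diffeomorphism $R(e^{z/R}-1)$ is $C^1$-close to $z-z_j$. A cut-off therefore makes it equal to $z-z_j$ for $|z-z_j|\le2$, while it remains a local diffeomorphism. Now precompose it with a diffeomorphism that is the identity outside the discs of radius $2$, and equals $z_j+E_j(z-z_j)$ on the unit discs. The time-$\log j$ flow of a cut-off linear vector field provides one on each disc.

Let $\psi:\C\to\C$ be supported in $|z|<2$, with $\psi(z)=z$ for $|z|\le1$. Let $g(y,z)$ satisfy \eqref{small}, be supported in $\{|y|,|z|\le1/2\}$, and equal $\gamma\operatorname{Im}y$ near the origin, for some small $\gamma>0$. The plant has states $s\in\R$, $y,z\in\C$ and inputs $w\in\R$, $v\in\C$:
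\begin{equation}\label{three}
\dot s=-s+w,\qquad\dot z=v,\qquad \dot y=-y+wG(z)+\sum_jj^3E_j\big[i\psi(z-z_j)+g(y,z-z_j)\big].
\end{equation}
The sum is locally finite. Since $G$ is a local diffeomorphism, $d=2$ everywhere, and the plant is regular.

\emph{The extension.} Turn $w$ into a state, and put
\[
\hat z=z+\sum_j\frac{j^3}{w+ij^3}\,g(y,z-z_j).
\]
The coefficients and their $w$-derivatives have modulus at most one. As in the previous proof, this is a change of coordinates with bounded Jacobian and inverse Jacobian, and we may take $\dot{\hat z}$ and $\dot w$ as inputs. Where the $j$-th term is non-zero, both $z$ and $\hat z$ lie in the unit disc around $z_j$, and $(w+ij^3)(\hat z-z_j)=(w+ij^3)(z-z_j)+j^3g$. Hence, everywhere,
\[
\dot y=-y+wG(\hat z)+\sum_jj^3E_j\big[i\psi(\hat z-z_j)\big].
\]
So \eqref{test} holds with $x_a=(s,y)$, $x_b=(\hat z,w)$ and $L=0$.

\emph{The obstruction.} Suppose that \eqref{three} has a CCM with $a_1I\le W\le a_2I$. On the line $\{y=0,\ z=z_j\}$, the space $V_x$ consists of the $y$-covectors. Let $P(s)$ and $Q(s)$ be the $(y,y)$- and $(z,y)$-blocks of $W$ on this line. Put
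\[
C=E_j\begin{bmatrix}0&-1\\1&0\end{bmatrix}Q+\gamma\begin{bmatrix}0&1\\0&0\end{bmatrix}P .
\]
With $v=0$, condition \eqref{ccm} implies
\[
(w-s)P'+2P-w(E_jQ+Q^\top E_j)-j^3(C+C^\top)\ge0\qquad\text{for all }w\in\R .
\]
Therefore $P'=E_jQ+Q^\top E_j$ and $C+C^\top\le j^{-3}(2P-sP')$.

From now on let $0\le s\le j^2$; all estimates are uniform in $s$ and $j$. Since $P$, $Q$ and $P'$ are bounded, the matrix $(K/j)I-C-C^\top$ is positive semidefinite for some constant $K$. The first row of $C$ is $O(1)$ and its second row is $O(1/j)$. So the diagonal entries of this matrix are $O(1)$ and $O(1/j)$, which forces its off-diagonal entry to be $O(j^{-1/2})$. Thus
\[
C_{12}=\gamma P_{22}-Q_{22}=O(j^{-1/2}).
\]
For large $j$ we get $Q_{22}\ge\gamma a_1/2$, and so $P_{22}'=2Q_{22}/j\ge\gamma a_1/j$. Integration gives $P_{22}(j^2)\ge\gamma a_1j$, which exceeds $a_2$ for large $j$.
\end{proof}

Propositions \ref{p:main}, \ref{p:four} and \ref{p:three} together solve the problem of Section \ref{sec:pre}.

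\begin{corollary}\rm
Fix $1\le m<n$, and consider the regular plants with $n$ states and $m$ inputs that satisfy Assumption \ref{ass}.
\begin{itemize}
\item[1)] All of them have a CCM if and only if $m\le3$ or $n=m+1$.
\item[2)] All of them have a uniformly bounded CCM if and only if $m\le2$ or $n=m+1$.
\end{itemize}
Both equivalences remain true if Assumption \ref{ass} is strengthened by requiring $\bar W$ to be strong, or by allowing only one integrator.
\end{corollary}

\section{Examples}\label{sec:ex}

We now show that both hypotheses of Proposition \ref{p:main} are needed. The two examples rest on one observation. Suppose that a coordinate $r$ satisfies $B^\top\nabla r\equiv0$, and that $W$ is a CCM. Put $X=W\nabla r$. Differentiating $b_i^\top\nabla r=0$ gives $[b_i,X]=(\Lie_{b_i}W)\nabla r$, which lies in $D$ by \eqref{input}. Hence
\begin{equation}\label{symmetry}
\text{the local flow of $X$ preserves $D$, and}\quad \partial_Xr=\nabla r^\top W\nabla r>0 .
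\end{equation}

\subsection{A Dynamically Linearizable System without a CCM}

Consider the plant with six real states and three inputs
\[
\dot s=w,\qquad \dot r=z_1,\qquad \dot y_1=z_2+z_1w,\qquad \dot y_2=y_1+rz_1^2w,\qquad \dot z_1=v_1,\qquad\dot z_2=v_2 .
\]
Put two integrators in front of $w$ and one in front of $v_1$, and take $(s,r,y_2)$ as outputs. We have
\[
\ddot y_2=z_2+(z_1+z_1^3+2rz_1v_1)w+rz_1^2\dot w .
\]
So the outputs and their first two derivatives are global coordinates on the nine-dimensional extended state space. The decoupling matrix for the inputs $(\ddot w,\dot v_1,v_2)$ is triangular with unit diagonal. Thus the extension has relative degree $(3,3,3)$ everywhere and is globally feedback linearizable. It has a CCM by \cite[Corollary 1]{MS}.

For the plant, $D$ is spanned by $\partial_{z_1}$, $\partial_{z_2}$ and $b=\partial_s+z_1\partial_{y_1}+rz_1^2\partial_{y_2}$. The only new first bracket is
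\[
b'=[\partial_{z_1},b]=\partial_{y_1}+2rz_1\partial_{y_2},
\]
so the plant is regular with $d=1$. The only new bracket at the next level is $[\partial_{z_1},b']=2r\partial_{y_2}$. Brackets of length at most three therefore span four dimensions on $\{r=0\}$, and five elsewhere. A flow that preserves $D$ must preserve $\{r=0\}$, contrary to \eqref{symmetry}. So the plant has no CCM near the origin.

This shows that the bounds in Assumption \ref{ass} cannot be dropped. It also shows that achieving relative degree by dynamic extension does not imply the existence of a CCM.

\subsection{A Two-Input System with a Singular Bracket}

Consider the plant with four real states
\[
\dot s=-s+w,\qquad \dot r=-r,\qquad \dot y=-y+wG(r,z),\qquad \dot z=v,\qquad G=\tfrac13z^3+r^2z .
\]
The partial derivatives $G_z=z^2+r^2$ and $G_r=2rz$ satisfy $|G_r|\le G_z$. Turn $w$ into a state, and apply the test with $x_a=(s,r,y)$, $x_b=(z,w)$ and
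\[
\delta w=0,\qquad \delta z=-\frac{w^2G_zG_r}{1+w^2G_z^2}\,\delta r .
\]
This gain has modulus at most one, and
\[
\delta\dot y=-\delta y+\frac{wG_r}{1+w^2G_z^2}\,\delta r .
\]
The last coefficient has modulus at most $1/2$. So \eqref{test} holds, and the plant satisfies Assumption \ref{ass}.

On the other hand, $d$ vanishes exactly on $\{r=z=0\}$. A flow that preserves $D$ must preserve this set, contrary to \eqref{symmetry}. So the plant has no CCM near the origin, and regularity cannot be dropped even for two inputs.

\section{Concluding Remarks}\label{sec:end}

For regular plants with at most three inputs, a search for a uniformly bounded CCM on a dynamic extension can succeed only if the plant already has a CCM of almost the same rate. From four inputs on, one integrator can turn an infeasible problem into a feasible one. Two questions remain open. The first is to determine for which regular plants the metric of Proposition \ref{p:main} can be made strong by a change of inputs. The second is to treat compensators containing filters that have no input of their own, which lie outside Definition \ref{def:ext}.

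\end{document}
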